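# SHARP SAMPLE COMPLEXITY OF SELECTIVE RANKINGS UNDER FIXED AND ADAPTIVE ASSIGNMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A selective ranking splits $n$ items into tiers so that a fraction $\sigma>1/2$ of a population supports every comparison between tiers. A recent theorem gives a sample size that suffices to recover this ranking when all supports are at least $\eta$ away from $\sigma$. We determine the optimal sample size, including its leading constant. When pairs are assigned in advance, error probability $\delta$ costs $(1+o(1))\log(n/\delta)/C$ labels per pair, where $C$ is the Chernoff information between $\sigma-\eta$ and $\sigma+\eta$. For fixed $\delta$ and large $n$, this is more than eight times smaller than the known bound, and no admission rule that treats equal counts alike attains it. When pairs are assigned adaptively, the factor $\log n$ disappears from the total number of labels, and we again find the leading constant. We also give a rule that is safe at every sample size without any margin. The guarantees allow cycles, ties, and arbitrary dependence among one user's answers.

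## 1 INTRODUCTION

A population may agree on some comparisons and be divided on others. Selective aggregation [2] reports this with ordered tiers, leaving divided pairs within a tier. When only a sample of preferences is available, the tiers must be estimated, and each label has a cost.

The method *SE-RO* [1] tests every direction against a common evidence threshold and forms tiers from the admitted directions. Its main guarantee [1, Thm. 7] assumes a margin $\eta$ around the support floor $\sigma$. It gives safe displays and exact recovery with probability $1-\delta$ once every pair has $r_{\min}$ labels, where

$$r_{\min}\ \ge\ \frac{2}{\eta^2}\log\frac{2n(n-1)}{\delta}.$$

The proof classifies all $n(n-1)$ directions correctly, and no lower bound is given.

Recovering the tiers is easier than classifying every direction. Once the items are in a suitable order, only $n-1$ tier boundaries are possible. A distant pair can object to many boundaries at once, so few such objections need to be detected. We can therefore demand stronger evidence from them. This leads to four results.

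1. We give an algorithm with error at most $3n\log(en)\,e^{-rC}$ from $r$ labels per pair. A lower bound for all estimators and all fixed assignments matches its sample size to first order.
2. We show that tuning *SE-RO* cannot reach this threshold. For small margins, every rule of its type needs about 46% more labels.
3. We control false displays with no margin and no minimum sample size.
4. We find the optimal order of the number of users under adaptive assignment, for every number $m$ of pairs per user. The constant is sharp when $n\to\infty$, $\delta\to0$, and $m=o(n^2/\log n)$.

Table 1: Labels per pair, to leading order for large $n$ and small $\eta$. Each entry in the last column has a matching lower bound. The adaptive entry is an expected average over pairs, in the regime of item 4.

| Setting | Sufficient in [1] | This paper |
|---|---|---|
| Fixed assignment | $2\eta^{-2}\log(n^2/\delta)$ | $2\sigma(1-\sigma)\,\eta^{-2}\log(n/\delta)$ |
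| Uniform assignment | $4\eta^{-2}\log(n^2/\delta)$ | $2\sigma(1-\sigma)\,\eta^{-2}\log(n/\delta)$ |
| No margin, output between floors $\sigma$ and $\sigma+\eta$ | not treated | $8\sigma(1-\sigma)\,\eta^{-2}\log(n/\delta)$ |
| Adaptive assignment | not treated | $\frac12\sigma(1-\sigma)\,\eta^{-2}\log(1/\delta)$ |

**Related Work.** *Selective aggregation.* Kadekodi, McTavish, and Ustun [2] introduced selective rankings and their construction from strongly connected components. The sampling model and the recovery problem are from [1], the closest earlier work.

*Tournaments.* Sorting algorithms find Hamiltonian paths in tournaments [3], and strong components can be read from the backward arcs of such a path. Arora and Kumar [4] use this approach to find the top cycle with quantum queries. Our algorithms share this outline. Our contribution is the allocation of statistical evidence and the proof that it is optimal. Tournament solutions have also been studied with exact queries [5], and Condorcet winners with noisy duels [6].

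*Noisy computation.* Adaptivity removes a logarithmic factor from the noisy computation of OR [7, 8], and the optimal constant for OR is known [9]. For graph connectivity the factor remains: $\Omega(n^2\log n)$ noisy queries are needed even adaptively [10]. We show that tiers behave like OR, although they are defined through connectivity. Our adaptive procedure borrows parallel merging [11], filtering by a random sample of edges [12], and list scheduling [13].

*Testing.* Scale-dependent thresholds and Bonferroni weights are established tools for scan statistics [14, 15]. We also use exponential tilting [16] and sequential likelihood-ratio tests [17].

## 2 PROBLEM STATEMENT

There are $n\ge2$ items and $N=\binom n2$ pairs. On each pair, a user strictly prefers one item or reports a tie. Let $\theta_{ij}$ be the probability that a random user strictly prefers $i$ to $j$, so that $\theta_{ij}+\theta_{ji}\le1$. Fix $\sigma\in(1/2,1)$. The direction $(i,j)$ is *supported* if $\theta_{ij}\ge\sigma$.

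For $t>1/2$, a *$t$-cut* is a nonempty proper set $A\subset[n]$ with $\theta_{ij}\ge t$ for all $i\in A$ and $j\notin A$. The $t$-cuts are nested, since otherwise some pair would have support above $1/2$ in both directions. They therefore divide the items into ordered tiers. This is the population selective ranking $S_t$ of [1].

Write $\mathcal D(S)$ for the directions $(i,j)$ with $i$ in a higher tier of $S$ than $j$. Then $\mathcal D(S_t)$ is the union of $A\times A^c$ over all $t$-cuts $A$.

**Assumption 1** (Sampling). Users are independent draws from the population. One user's answers may be dependent in any way. Pairs are assigned in one of three ways.

- *Fixed.* The assignment is chosen in advance.
- *Uniform.* Each of $p$ users receives $m$ distinct uniformly random pairs, independently of other users and of all preferences.
- *Adaptive.* Each user receives at most $m$ distinct pairs, chosen from the answers of earlier users. The number of users $p$ is a stopping time.

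Let $n_{ij}$ count the labels on $\{i,j\}$, and let $s_{ij}$ count those that strictly prefer $i$.

**Evidence.** Fix $0<a<b<1$ with $a+b\ge1$. For $a<\sigma\le b$, let $\Theta(a,b)$ be the populations with no $\theta_{ij}$ in $(a,b)$. The recovery hypothesis of [1] is the *symmetric case* $a=\sigma-\eta$, $b=\sigma+\eta$. The likelihood ratio against $(i,j)$ is

$$L_{ij}=\Big(\frac ab\Big)^{s_{ij}}\Big(\frac{1-a}{1-b}\Big)^{n_{ij}-s_{ij}}.$$

Let $f(\lambda)=a^\lambda b^{1-\lambda}+(1-a)^\lambda(1-b)^{1-\lambda}$, and define

$$\rho=\min_{0\le\lambda\le1}f(\lambda),\qquad C=C(a,b)=-\log\rho,\qquad C_q=-\log(1-q+q\rho).$$

Here $C$ is the Chernoff information of one label, and $C_q$ is that of a label recorded with probability $q$. We write $\mathrm{kl}(x,y)$ for the Bernoulli Kullback–Leibler divergence. Logarithms are natural unless marked.

Asymptotic statements fix $\sigma$ and some $\eta_0<1-\sigma$. Unless stated otherwise, they hold uniformly over $0<\eta\le\eta_0$.

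## 3 ALGORITHM

Consider any linear order of the items. A direction $(i,j)$ is *forward* if $i$ precedes $j$. There are $n-1$ *gaps* between consecutive items, and a forward direction *spans* the $d_{ij}$ gaps between its endpoints. A *veto* by that direction closes all of these gaps.

> **Algorithm 1** Sort and Veto
>
> **Input:** labels and parameters $a,b$.
>
> 1. For $i<j$, say that $i$ beats $j$ if $L_{ij}\le1$, and that $j$ beats $i$ otherwise.
> 2. Order the items by deterministic merge sort, placing winners first.
> 3. Let each forward direction $(i,j)$ veto if $L_{ij}>d_{ij}^{\,2}$.
>
> **Output:** the ranking $\widehat S$ with a tier boundary at each gap that remains open.

The relation in step 1 need not be transitive. Given the counts, the algorithm takes $O(n^2)$ arithmetic operations.

**Theorem 2** (Safe displays and exact recovery). *Let $a<\sigma\le b$. Put $\varepsilon=e^{-rC}$ for a fixed assignment with all $n_{ij}\ge r$, and $\varepsilon=e^{-pC_{m/N}}$ for uniform assignment.*

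*(a) If every unsupported direction has $\theta_{ij}\le a$, then*
$$\Pr\big(\mathcal D(\widehat S)\not\subseteq\mathcal D(S_\sigma)\big)\le2(n-1)^2\varepsilon .$$

*(b) If the population lies in $\Theta(a,b)$, then*
$$\Pr(\widehat S\ne S_\sigma)\le3n\log(en)\,\varepsilon .$$

In the symmetric case, Lem. 8 below shows that recovery has probability at least $1-\delta$ once $r$, or $pm/N$ under uniform assignment, reaches

$$\frac{2\sigma(1-\sigma)}{\eta^2}\log\frac{3n\log(en)}{\delta}.\tag{1}$$

For $n=10$, $\sigma=0.7$, $\eta=0.1$, and $\delta=0.05$, this is 319 labels per pair, whereas $r_{\min}\ge1638$. For every $n$, both bounds in Thm. 2 are at most $\delta$ when $r\ge r_{\min}/2$.

The true margin need not be known. Given $r$, one can run the algorithm with the $\eta$ that makes (1) equal to $r$. The guarantee then covers every population with at least that margin.

**On Optimality.** No estimator, and no uneven allocation chosen in advance, improves the leading term in part (b).

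**Theorem 3** (Lower bound). *Let $a<\sigma\le b$ and $\kappa=1/(b(1-b))$. Put $I=\bar rC$ for a fixed assignment with $\bar r=N^{-1}\sum_{i<j}n_{ij}$, and $I=pC_{m/N}$ for uniform assignment. For every estimator $\widehat S$, some population in $\Theta(a,b)$ has*

$$\Pr(\widehat S=S_\sigma)\le\exp\Big(-\frac n6\,e^{-I-\kappa\sqrt I/2}\Big).$$

**Corollary 4** (Sharp threshold). *In the symmetric case, let $\delta\le1/2$ and $n/\delta\to\infty$. The least budget that permits recovery with probability $1-\delta$ throughout $\Theta(a,b)$ is*

$$\bar r=(1+o(1))\frac{\log(n/\delta)}{C}\quad\text{(fixed)},\qquad p=(1+o(1))\frac{\log(n/\delta)}{C_{m/N}}\quad\text{(uniform)}.$$

**On Common Thresholds.** An *admission rule* admits at most one direction per pair and returns the finest tiering whose comparisons are all admitted. Call it *count-based* if two directions with the same numbers of supporting, opposing, and tied labels always get the same decision. The decisions may otherwise depend on all the data. This class contains *SE-RO* at every setting, as well as exact tests with Bonferroni or Holm corrections.

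**Proposition 5** (Count-based rules are suboptimal). *Fix $\sigma$ and $\eta$ in the symmetric case. Let $\tau'\in(a,b)$ solve $\mathrm{kl}(\tau',b)=2\,\mathrm{kl}(\tau',a)$, and put $C'=\mathrm{kl}(\tau',a)$. Fix $\xi>0$, and give every pair $r$ labels, where $1\le r\le(1-\xi)\log n/C'$. There are populations in $\Theta(a,b)$ on which every count-based rule fails with probability tending to one as $n\to\infty$. Moreover, $C'<C$, and*

$$\lim_{\eta\to0}C/C'=(1+\sqrt2)^2/4\approx1.457 .$$

**On Safety Without a Margin.** Real supports may lie arbitrarily close to the floor. For this case, take a fixed assignment and set aside some users in advance as a pilot sample. For $i<j$, let $i$ beat $j$ if more than half of the pilot labels on the pair prefer $i$, and let $j$ beat $i$ otherwise. Order the items by decreasing number of wins.

Using counts from the remaining users, let a forward direction veto unless

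$$\Pr\{\mathrm{Binomial}(n_{ij},\sigma)\ge s_{ij}\}\le\frac{\delta\,d_{ij}}{2n}.\tag{2}$$

Call the resulting ranking $\widetilde S$. The levels in (2) sum to order $n^2\delta$, yet the probability of any false display is at most $\delta$.

**Theorem 6** (No margin). *The following hold for every population.*

*(a) At all sample sizes, $\Pr(\mathcal D(\widetilde S)\subseteq\mathcal D(S_\sigma))\ge1-\delta$.*

*(b) Let $0<\eta<1-\sigma$. Suppose each pair has at least $2\log(N/\delta)/(2\sigma-1)^2$ pilot labels and at least $\log(3n\log(en)/\delta)/C(\sigma,\sigma+\eta)$ other labels. Then*

$$\Pr\big(\mathcal D(S_{\sigma+\eta})\subseteq\mathcal D(\widetilde S)\subseteq\mathcal D(S_\sigma)\big)\ge1-3\delta .$$

*For $\delta\le1/6$, $n\to\infty$, and $\eta\to0$, the total budget in (b) is within a factor $1+o(1)$ of the least fixed budget that gives this guarantee for all populations.*

## 4 ADAPTIVE ASSIGNMENT

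**Setup.** By Thm. 3, a fixed assignment needs order $N\eta^{-2}\log n$ labels even for constant $\delta$. We now let earlier answers determine later assignments.

**Methodology.** Put $r_*=\lceil4\log(4n/\delta)/C\rceil$. To *resolve* $(i,j)$, collect $r_*$ fresh labels and declare it supported if and only if $L_{ij}\le1$. Algorithm 2 resolves only $O(n^{5/3})$ directions in expectation. Most other pairs are skipped or pass a short sequential test.

> **Algorithm 2** Adaptive Sort and Veto
>
> **Input:** $a,b,\delta,m$.
>
> **Rounds 1–3.** Order the items by the procedure of Lem. 9(c). To compare $i<j$, resolve $(i,j)$ and let $i$ win if and only if it is declared supported. Reuse the outcome if the pair recurs.
>
> **Round 4.** Select each forward direction independently with probability $n^{-1/2}$, and resolve it. Those declared unsupported veto.
>
> **Round 5.** List the forward directions that span an open gap. For each, collect fresh labels until $L_{ij}\le\delta d_{ij}/(4n)$. The direction vetoes if this has not happened after $r_*$ labels.
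>
> **Output:** the ranking with a tier boundary at each gap that remains open.

Within a round, keep $m$ tests running, or all unfinished tests if fewer remain. Each new user labels the pairs of the running tests.

**Results.** The next theorem bounds the expected number of users from both sides.

**Theorem 7** (Adaptive recovery). *Let $a<\sigma\le b$, $1\le m\le N$, and $\delta\le1/4$.*

*(a) On every population in $\Theta(a,b)$, Algorithm 2 returns $S_\sigma$ with probability at least $1-\delta$, and*

$$\mathbb E\,p\le\frac Nm\cdot\frac{\log(30b/(a\delta))}{\mathrm{kl}(b,a)}+\Big(5+\frac{12n^{5/3}}m\Big)r_* .$$

*(b) Every adaptive procedure with error at most $\delta$ throughout $\Theta(a,b)$ has, on some population in this class,*

$$\mathbb E\,p\ge\max\Big\{\frac Nm\cdot\frac{\log(1/(2.4\delta))}{\mathrm{kl}(b,a)},\ \frac{\log n}{2\,\mathrm{kl}(a,b)}\Big\}.$$

*(c) In the symmetric case, the minimax expected number of users is therefore of order*

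$$\frac1{\eta^2}\Big(\frac Nm\log\frac1\delta+\log n\Big).$$

*If $n\to\infty$, $\delta\to0$, and $m=o(N/\log n)$, it equals $(1+o(1))\,\frac Nm\log(1/\delta)/\mathrm{kl}(b,a)$.*

In the user bound of [1, Cor. 9], $\log n$ multiplies $N/m$. Here it is only added to it.

## 5 CONCLUDING REMARKS

Under fixed assignment, recovering a selective ranking takes as many labels per pair, to first order, as deciding $n$ separate binary questions. Reaching this threshold requires going beyond count-based admission. Adaptive assignment saves a further factor of order $\log n$ when $\delta$ is constant and users answer few pairs.

The results are theoretical and worst-case, and they assume representative sampling. We do not determine second-order terms or claim that Thm. 2(a) is optimal. We exclude the boundary case $\sigma=1$ allowed in [1, Thm. 7(a)], and Algorithm 2 needs a lower bound on the margin. Optimal adaptive costs for individual populations with unknown margins remain open.

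---

# Supplementary Materials

## A PROOFS

### A.1 Pairwise evidence

The function $f$ is strictly convex with $f(0)=f(1)=1$, so it has a unique minimizer $\lambda\in(0,1)$. Let $Y$ be the factor that one label contributes to $L_{ij}$. It equals $a/b$ for a supporting label and $(1-a)/(1-b)$ otherwise. Write $\mathbb E_\theta$ for expectation when the support rate is $\theta$.

Put $\tau=a^\lambda b^{1-\lambda}/\rho$, which lies in $(a,b)$. The equation $f'(\lambda)=0$ says that $\mathbb E_\tau\log Y=0$. It follows that

$$\mathrm{kl}(\tau,a)=\mathrm{kl}(\tau,b)=C.\tag{3}$$

In the symmetric case, $\mathrm{kl}(x,y)$ is of order $(x-y)^2$ for $x,y\in[a,b]$. As $\eta\to0$, it is asymptotic to $(x-y)^2/(2\sigma(1-\sigma))$. Hence $C$, $\mathrm{kl}(a,b)$, and $\mathrm{kl}(b,a)$ are all of order $\eta^2$. As $\eta\to0$,

$$C\sim\frac{\eta^2}{2\sigma(1-\sigma)},\qquad C_q\sim qC,\qquad \mathrm{kl}(b,a)\sim4C,\qquad C(\sigma,\sigma+\eta)\sim C/4 .$$

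These give the constants in Table 1.

**Lemma 8** (Tail bounds). *Under fixed or uniform assignment, suppose $\mathbb E\rho^{n_{ij}}\le\varepsilon$. Let $d\ge1$ and $0<t\le1$.*

*(a) If $\theta_{ij}\ge b$, then $\Pr(L_{ij}>d^2)\le\varepsilon/d$ and $\Pr(L_{ij}>t)\le\varepsilon/t$.*

*(b) If $\theta_{ij}\le a$, then $\Pr(L_{ij}\le d^2)\le\varepsilon d$.*

*(c) With $\mu=(a+b)/2$, we have $C\ge1-\rho$, $C_q\ge q(1-\rho)$, and*
$$1-\rho\ge\frac{(b-a)^2}{8\mu(1-\mu)}\ge\frac{(b-a)^2}2 .$$

*Proof.* We first show that $\lambda\ge1/2$. Put $u=\frac12\log\frac ba$ and $w=\frac12\log\frac{1-a}{1-b}$. Since $a+b\ge1$, we have $a(1-a)\ge b(1-b)$, so $w\ge u>0$. Also

$$b-a=2\sqrt{ab}\,\sinh u=2\sqrt{(1-a)(1-b)}\,\sinh w .$$

The function $x/\sinh x$ decreases on $(0,\infty)$, so

$$f'(1/2)=(b-a)\Big(\frac w{\sinh w}-\frac u{\sinh u}\Big)\le0 .$$

Thus $\lambda\ge1/2$.

The mean $\mathbb E_\theta Y^\lambda$ decreases in $\theta$ and equals $\rho$ at $b$. The mean $\mathbb E_\theta Y^{\lambda-1}$ increases in $\theta$ and equals $\rho$ at $a$. Given the assignment, the labels on one pair are independent. Hence $\mathbb EL_{ij}^\lambda\le\varepsilon$ in (a) and $\mathbb EL_{ij}^{\lambda-1}\le\varepsilon$ in (b). Markov's inequality bounds the three probabilities by $\varepsilon d^{-2\lambda}$, $\varepsilon t^{-\lambda}$, and $\varepsilon d^{2(1-\lambda)}$. Parts (a) and (b) follow from $1/2\le\lambda\le1$.

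The first two claims of (c) follow from $-\log(1-x)\ge x$. For the last, apply $(\sqrt x+\sqrt y)^2\le2(x+y)$ to get

$$1-\rho\ge1-f(\tfrac12)=\frac{(\sqrt b-\sqrt a)^2+(\sqrt{1-a}-\sqrt{1-b})^2}2\ge\frac{(b-a)^2}8\Big(\frac1\mu+\frac1{1-\mu}\Big).\qquad\square$$

### A.2 Orders and witnesses

A *tournament* chooses a winner for each pair. It is *faithful* if $i$ beats $j$ whenever $\theta_{ij}\ge\sigma$. An order is *compatible* if every $\sigma$-cut is a prefix of it.

**Lemma 9** (Compatible orders). *Given a faithful tournament, a compatible order is produced by each of:*

*(a) sorting by decreasing number of wins;*

*(b) merge sort, which makes at most $n\log_2n$ comparisons;*

*(c) a three-round procedure that makes at most $10n^{5/3}$ comparisons on any tournament.*

*Proof.* Fix a $\sigma$-cut $A$. Every item of $A$ beats every item outside $A$.

(a) Items of $A$ have at least $|A^c|$ wins. The others have at most $|A^c|-1$.

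(b) Suppose two lists each have their $A$-items first. While any $A$-item remains, one is at the head of a list, and the merge outputs an $A$-item. The claim follows by induction. The usual comparison count does not use transitivity.

(c) Let $k=\lceil n^{1/3}\rceil$. Split the items into at most $k$ groups of size at most $k^2$.

- In round 1, compare all pairs within each group and order each group by its internal wins.
- In round 2, for each item $x$ and each group $G$ not containing it, compare $x$ with the items at positions $k,2k,\dots$ of $G$. Let $u$ be the largest of these positions whose item beats $x$, or $0$ if there is none.
- In round 3, compare $x$ with those of the positions $u+1,\dots,u+k-1$ that exist. Let $y_G(x)$ be the largest of them whose item beats $x$, or $u$ if there is none.

For the group containing $x$, let $y_G(x)$ count the items before $x$. Order all items by increasing $y(x)=\sum_Gy_G(x)$. The number of comparisons is at most $\frac12nk^2+nk^2+nk^2\le10n^{5/3}$.

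By the argument for (a), $A\cap G$ is a prefix of each group $G$. For $x\notin G$, the item at position $y_G(x)$ beats $x$, and $x$ beats the item at position $y_G(x)+1$, whenever these positions exist. Therefore $y_G(x)\le|A\cap G|$ if $x\in A$, and $y_G(x)\ge|A\cap G|$ if $x\notin A$. Both statements also hold in the group containing $x$, where the first is strict. Summing over groups shows that $y(x)<|A|$ exactly when $x\in A$. $\square$

Call a gap *false* if the prefix before it is not a $\sigma$-cut. Equivalently, some unsupported forward direction spans it.

**Lemma 10** (Witnesses). *For every order, there is a set $W$ of unsupported forward directions that together span all false gaps and satisfy $\sum_{(i,j)\in W}d_{ij}\le2(n-1)$.*

*Proof.* Take an inclusion-minimal set of unsupported forward directions spanning all false gaps. Each spans an interval of gaps. Among three intervals with a common point, one lies in the union of the other two. By minimality, no gap is spanned more than twice. Now sum over the $n-1$ gaps. $\square$

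We use two consequences of the definitions.

- **(F1)** If all false gaps are closed, the output displays a subset of $\mathcal D(S_\sigma)$.
- **(F2)** Let $t\ge\sigma$. If the order is compatible and no direction with $\theta_{ij}\ge t$ vetoes, the output displays all of $\mathcal D(S_t)$.

For (F2), each $t$-cut is a $\sigma$-cut and hence a prefix. Only directions with $\theta_{ij}\ge t$ span its gap, so that gap stays open.

Finally, every order satisfies

$$\sum_{(i,j)\text{ forward}}\frac1{d_{ij}}=\sum_{d=1}^{n-1}\frac{n-d}d=n\sum_{d=2}^n\frac1d\le n\log n.\tag{4}$$

### A.3 Recovery and safe displays

The values of $\varepsilon$ in Thm. 2 satisfy the hypothesis of Lem. 8. Under uniform assignment, this is because $n_{ij}\sim\mathrm{Binomial}(p,m/N)$ gives $\mathbb E\rho^{n_{ij}}=e^{-pC_{m/N}}$.

*Proof of Thm. 2(b).* Define a population tournament: for $i<j$, let $i$ beat $j$ if and only if $\theta_{ij}\ge\sigma$. It is faithful, so merge sort on it returns a compatible order $\pi^*$. This order and the list of comparisons that produce it are nonrandom. Take forward directions, distances, and a witness set $W$ with respect to $\pi^*$. Consider three bad events.

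1. The tournament of Algorithm 1 differs from the population tournament on a comparison in the list. By Lem. 8 with $d=1$, this has probability at most $\varepsilon n\log_2n$.
2. A supported forward direction has $L_{ij}>d_{ij}^2$. By Lem. 8(a) and (4), this has probability at most $\varepsilon n\log n$.
3. A direction in $W$ has $L_{ij}\le d_{ij}^2$. By Lem. 8(b) and Lem. 10, this has probability at most $2n\varepsilon$.

The three bounds sum to at most $3n\log(en)\,\varepsilon$. Outside the first event, induction on the comparisons shows that step 2 of the algorithm returns $\pi^*$. Outside the other two events as well, (F1) and (F2) give $\widehat S=S_\sigma$. We never condition on the output of the sort, so both stages may use the same labels. $\square$

*Proof of Thm. 2(a).* Regard unsupported directions as arcs. Each tier $T$ of $S_\sigma$ is strongly connected by these arcs. Otherwise some nonempty proper $T_1\subset T$ would send no arc to $T\setminus T_1$, and $T_1$ together with the higher tiers would be a cut that splits $T$.

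In each tier, choose a spanning in-tree and a spanning out-tree with a common root. Add one arc from each tier, except the top one, to the tier just above it. The resulting nonrandom set $W'$ has at most $2(n-1)$ arcs. A nonempty proper set that no arc of $W'$ leaves is a union of top tiers, and so is a cut.

Suppose a false gap stays open. Then some $(i,j)\in W'$ leaves its prefix and does not veto, so $L_{ij}\le(n-1)^2$. Lem. 8(b) and a union bound over $W'$ give probability at most $2(n-1)^2\varepsilon$. Now apply (F1). $\square$

### A.4 Lower bounds without adaptivity

*Proof of Thm. 3.* We first bound the error of one binary test. Let $P,Q$ be distributions with the same finite support. Put $Z=\log(P/Q)$, $M=\sum P^\lambda Q^{1-\lambda}$, and $T=P^\lambda Q^{1-\lambda}/M$. Suppose $\mathbb E_TZ=0$, so that $\mathbb E_TZ^+=\mathbb E_TZ^-=\frac12\mathbb E_T|Z|$. By Jensen's inequality,

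$$\sum\min(P,Q)=M\,\mathbb E_Te^{-\lambda Z^+-(1-\lambda)Z^-}\ge M\exp\Big(-\tfrac12\sqrt{\mathrm{Var}_TZ}\Big).\tag{5}$$

Let $e(k)$ be the Bayes error for deciding between equally likely rates $a$ and $b$ from $k$ labels. It is nonincreasing in $k$. It equals half the left side of (5) for the two product laws. For these laws $M=\rho^k$, and $T$ makes the labels independent with rate $\tau$.

The two values of $\log Y$ differ by $\int_a^b\frac{dx}{x(1-x)}\le\kappa(b-a)$. By Lem. 8(c),

$$v:=\mathrm{Var}_\tau\log Y\le\kappa^2(b-a)^2/4\le\kappa^2(1-\rho)\le\kappa^2C .$$

Thus $e(k)\ge g(kC)$, where $g(x)=\frac12e^{-x-\kappa\sqrt x/2}$ is convex and decreasing.

*The populations.* Take $h=\lfloor n/2\rfloor\ge n/3$ disjoint pairs as blocks, with any leftover item as a last block. All users agree on the order of the blocks. Independently in each block $t\le h$, a user prefers the first item with probability $\vartheta_t$ and otherwise reports a tie. Draw the $\vartheta_t$ independently and uniformly from $\{a,b\}$.

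Each such population lies in $\Theta(a,b)$, and $S_\sigma$ splits block $t$ exactly when $\vartheta_t=b$. Recovering $S_\sigma$ therefore means recovering every $\vartheta_t$. Let $n_t$ count the labels within block $t$. The posterior factorizes over blocks. Given the assignment, the average success probability of any estimator is thus at most $\prod_t(1-e(n_t))$.

*Fixed assignment.* A uniformly random choice of $h$ disjoint pairs has expected average count $\bar r$. Choose blocks whose average count is at most $\bar r$. By convexity,

$$\prod_t(1-e(n_t))\le\exp\Big(-\sum_tg(n_tC)\Big)\le e^{-h\,g(I)} .$$

*Uniform assignment.* We use three facts from [18]. The indicators of a uniform subset of fixed size are negatively associated. Independent unions of negatively associated families are negatively associated. For such a family, nonnegative nondecreasing functions $F_t$ of disjoint sets of variables satisfy $\mathbb E\prod_tF_t\le\prod_t\mathbb EF_t$. These facts give

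$$\mathbb E\prod_t(1-e(n_t))\le\prod_t\big(1-\mathbb E\,e(n_t)\big).$$

Put $q=m/N$. The quantity $\mathbb E\,e(n_t)$ is the Bayes error from $p$ independent observations, each missing with probability $1-q$. Apply (5) to this experiment. Here $M=(1-q+q\rho)^p=e^{-I}$. Under $T$, an observation is present with probability $q\rho/(1-q+q\rho)\le q$, and it then has rate $\tau$. Hence $\mathbb E_TZ=0$ and

$$\mathrm{Var}_TZ\le pqv\le\kappa^2pq(1-\rho)\le\kappa^2I .$$

So $\mathbb E\,e(n_t)\ge g(I)$, and the average success probability is again at most $e^{-h\,g(I)}$.

In both cases, some population does no better than the average. Since $h\ge n/3$, the theorem follows. $\square$

*Proof of Cor. 4.* By Thm. 2(b), $I\ge\log(n/\delta)+\log(3\log(en))$ suffices, with equal counts in the fixed case. Conversely, $1-\delta\ge e^{-2\delta}$ for $\delta\le1/2$. Thm. 3 therefore forces

$$I+\tfrac\kappa2\sqrt I\ge\log\frac n{12\delta}.\tag{6}$$

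Since $\kappa$ is bounded, both thresholds for $I$ are $(1+o(1))\log(n/\delta)$. $\square$

*Proof of Prop. 5.* Use ordered blocks of two as above. Give the first item of each block support $a$ over the second. Give every item support $b$ over each item of a later block. Let all other answers be ties, and let answers be independent across pairs. The tiers of $S_\sigma$ are the blocks.

Put $k=\lfloor r\tau'\rfloor$. For $x\in\{a,b\}$, the standard binomial estimate gives

$$\Pr\{\mathrm{Binomial}(r,x)=k\}\ge\frac{e^{-r\,\mathrm{kl}(k/r,x)}}{r+1}=\frac{e^{-r\,\mathrm{kl}(\tau',x)+O(1)}}{r+1}.$$

This is at least $n^{-(1-\xi)-o(1)}$ for $x=a$ and at least $n^{-2(1-\xi)-o(1)}$ for $x=b$. There are $\lfloor n/2\rfloor$ directions with support $a$ and order $n^2$ directions with support $b$, and their counts are independent. With probability tending to one, some direction of each kind has exactly $k$ supporting labels and $r-k$ ties.

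A count-based rule treats these two directions alike. To return $S_\sigma$, it must admit every direction from an earlier block to a later one. It then also admits a direction within a block, and its finest tiering splits that block. So it fails.

Since $\mathrm{kl}(\tau',b)>\mathrm{kl}(\tau',a)$, equation (3) gives $\tau'<\tau$ and $C'<C$. As $\eta\to0$, the quadratic expansion of $\mathrm{kl}$ gives $\tau-a\sim\eta$ and $\tau'-a\sim2\eta/(1+\sqrt2)$. The ratio of their squares is the stated limit. $\square$

### A.5 Guarantees without a margin

*Proof of Thm. 6.* (a) Condition on the pilot sample. This fixes the order and a witness set $W$, and it does not change the law of the other labels. For an unsupported direction, the left side of (2) is a valid $p$-value. The probability that some member of $W$ fails to veto is therefore at most $\sum_W\delta d_{ij}/(2n)\le\delta$. Apply (F1).

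(b) At most $N$ directions are supported. By Hoeffding's inequality, each fails to win a strict pilot majority with probability at most $\delta/N$. With probability at least $1-\delta$, the pilot tournament is thus faithful, and its order is compatible by Lem. 9(a).

Condition on the pilot. For the analysis only, define $L_{ij}$ with $a=\sigma$ and $b=\sigma+\eta$. The counts satisfy

$$\rho^{n_{ij}}\le\varepsilon:=\frac{\delta}{3n\log(en)}\le\frac{\delta}{2n}.$$

Suppose $L_{ij}\le d_{ij}^2$. The likelihood ratio decreases in the support count, so every count of at least $s_{ij}$ also gives a ratio of at most $d_{ij}^2$. By Lem. 8(b) at support rate $\sigma$, the left side of (2) is then at most $\varepsilon d_{ij}$, and the direction does not veto.

A veto therefore requires $L_{ij}>d_{ij}^2$. By Lem. 8(a) and (4), some direction with $\theta_{ij}\ge\sigma+\eta$ vetoes with probability at most $\varepsilon n\log n\le\delta$. Combining (F2) with part (a) proves the bound $1-3\delta$.

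For optimality, take $a\in(1/2,\sigma)$. On $\Theta(a,\sigma+\eta)$ we have $S_\sigma=S_{\sigma+\eta}$, so any rule with the guarantee in (b) recovers $S_\sigma$ with probability $1-3\delta$. Apply (6) with $3\delta$ in place of $\delta$, and let $a\uparrow\sigma$. By continuity of $C$, the rule needs

$$\bar r\ge(1-o(1))\,\frac{\log(n/\delta)}{C(\sigma,\sigma+\eta)} .$$

The main sample matches this bound to first order, and the pilot adds a fraction $O(\eta^2)$. $\square$

### A.6 Recovery under adaptive assignment

Each assignment is chosen before its user is drawn. Given the history at the start of a round, the labels of any one test therefore have the law of a stopped i.i.d. Bernoulli sequence. We use no independence between tests.

*Proof of Thm. 7(a).* Put $\beta=(\delta/(4n))^4$, so that $\rho^{r_*}\le\beta$.

*Correctness.* Rounds 1–4 make at most $2N$ resolutions. By Lem. 8, each is wrong with probability at most $\beta$. In round 5, a supported direction vetoes only if $L_{ij}>\delta/(4n)$ after $r_*$ labels. By Lem. 8(a), this has probability at most $4n\beta/\delta$. These errors have total probability at most

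$$2N\beta+4nN\beta/\delta\le3n^3\beta/\delta\le\delta/2 .$$

When none occurs, the order is compatible by Lem. 9(c), and no supported direction vetoes.

Now condition on rounds 1–4, and fix a witness set $W$ for the order. If a false gap stays open, a member of $W$ that spans it was tested in round 5 and reached $L_{ij}\le\delta d_{ij}/(4n)$. For $\theta\le a$ we have $\mathbb E_\theta Y^{-1}\le1$, so $1/L_{ij}$ is a nonnegative supermartingale starting at one. By the maximal inequality, the witness reaches this level with probability at most $\delta d_{ij}/(4n)$. By Lem. 10, these probabilities sum to at most $\delta/2$. Facts (F1) and (F2) now give correctness with probability at least $1-\delta$.

*Labels in rounds 1–4.* These rounds make at most $10n^{5/3}+\frac12n^{3/2}$ resolutions in expectation. Each costs $r_*$ labels.

*Unsupported directions in round 5.* Condition on the order. Suppose a gap is spanned by $k$ unsupported directions. Unless round 4 makes an error, the gap stays open through round 4 only if none of them was selected. This has probability $(1-n^{-1/2})^k$, and $k(1-n^{-1/2})^k\le\sqrt n$.

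Round 4 errs with probability at most $N\beta$, in which case at most $N$ directions are tested. The expected number of unsupported directions tested in round 5 is thus at most $(n-1)\sqrt n+N^2\beta\le n^{3/2}$. Each costs at most $r_*$ labels.

*Supported directions in round 5.* The steps of $-\log L_{ij}$ have mean at least $\mathrm{kl}(b,a)$, and no step exceeds $\log(b/a)$. When the test stops, $-\log L_{ij}\le\log(4n/(\delta d_{ij}))+\log(b/a)$. By Wald's identity, its expected length is at most

$$\frac{\log(4b/(a\delta))+\log(n/d_{ij})}{\mathrm{kl}(b,a)} .$$

The second term in the numerator is bounded on average, because

$$\sum_{(i,j)\text{ forward}}\log\frac n{d_{ij}}\le n\log\frac{n^n}{n!}\le n(n-1)=2N .$$

Since $4e^2<30$, the expected number of labels over all five rounds is at most

$$\frac{N\log(30b/(a\delta))}{\mathrm{kl}(b,a)}+12n^{5/3}r_* .$$

*Users.* If a round uses $B$ labels, at most $B/m$ of its users receive $m$ pairs. Once a user receives fewer, all unfinished tests are running, and the round ends within $r_*$ users. The round therefore takes at most $B/m+r_*$ users. Summing over the five rounds proves (a). $\square$

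*Proof of Thm. 7(b).* We use the following change-of-measure inequality [19, Lem. 1]. Suppose an almost surely terminating procedure adaptively samples independent Bernoulli sources. Source $e$ has mean $x_e\in(0,1)$ under $P$ and $x'_e\in(0,1)$ under $P'$, and it is sampled $n_e$ times. Then every event $E$ determined by the run satisfies

$$\sum_e\mathbb E_P[n_e]\,\mathrm{kl}(x_e,x'_e)\ge\mathrm{kl}\big(P(E),P'(E)\big).$$

We may assume that $\mathbb E\,p$ is finite throughout $\Theta(a,b)$. Let $P_0$ have $\theta_{ij}=b$ for all $i<j$, with ties otherwise and independent answers across pairs. Its ranking $S^0$ is a total order. For $e=(i,j)$ with $i<j$, obtain $P_e$ by lowering $\theta_{ij}$ to $a$. Its ranking $S^e$ merges exactly the items $i,\dots,j$. These $N+1$ rankings are distinct.

Apply the inequality to $P_0$, $P_e$, and the event $\{\widehat S=S^0\}$. With the bound $\mathrm{kl}(1-\delta,\delta)\ge\log(1/(2.4\delta))$ from [19], it gives

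$$\mathbb E_0[n_e]\,\mathrm{kl}(b,a)\ge\log\frac1{2.4\delta}.$$

Summing over $e$ and using $\sum_en_e\le mp$ proves the first bound.

Next, $\sum_eP_0(\widehat S=S^e)\le\delta$, so some $e$ has $P_0(\widehat S=S^e)\le1/(4N)$. Apply the inequality to $P_e$, $P_0$, and the event $\{\widehat S=S^e\}$. Since $n_e\le p$ and $\mathrm{kl}(x,y)\ge x\log(1/y)-\log2$,

$$\mathbb E_e[p]\,\mathrm{kl}(a,b)\ge\tfrac34\log(4N)-\log2\ge\tfrac12\log(2N)\ge\tfrac12\log n.\qquad\square$$

*Proof of Thm. 7(c).* By Section A.1, both divergences are of order $\eta^2$, and $r_*=O(\eta^{-2}\log(n/\delta))$. The ratio $b/a$ is bounded. Put $p_0=\frac Nm\log(1/\delta)/\mathrm{kl}(b,a)$. The bound in (a) is at most

$$p_0\Big(1+O\Big(\frac1{\log(1/\delta)}+\frac{\log n}{n^{1/3}}\Big)\Big)+O\Big(\frac{\log(n/\delta)}{\eta^2}\Big).$$

This is $O(p_0+\eta^{-2}\log n)$, which matches (b) up to a constant. If $n\to\infty$, $\delta\to0$, and $m=o(N/\log n)$, it is $(1+o(1))p_0$, while (b) gives $(1-o(1))p_0$. $\square$
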